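# AN EXPONENTIAL LOWER BOUND FOR TESTING THE Q-PROPERTY OF A MULTIPLICATIVE TRANSFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For normal $A$, the semidefinite linear complementarity problem for $AXA^T$ is known to be solvable for every $Q$ only if $\pm A$ is positive definite. It is shown that "every $Q$" cannot be weakened to "all but an exponentially small fraction of each orthogonal orbit". For $A=A_0\oplus I$ of order $n$, with $A_0$ fixed and normal, the largest unsolvable fraction of an orbit tends to $0$ if $A_0$ has no eigenvalue in $(-\infty,0]$, and to $1$ otherwise. A list of right-hand sides that detects indefiniteness with a fixed margin must have exponential length for normal matrices, whereas $O(n^5)$ suffice for symmetric matrices.

**Key words.** Multiplicative transformations, Q-property, Test sets, Invariant subspaces.

**AMS subject classifications.** 90C33, 15A22, 60B20.

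## 1. Introduction.

Denote by $S^n$ the real symmetric $n\times n$ matrices. For $A\in R^{n\times n}$, put $M_A(X):=AXA^T$. Given $Q\in S^n$, the problem $\mathrm{SDLCP}(M_A,Q)$ asks for $X\in S^n$ with

$$X\succeq0,\qquad Y:=AXA^T+Q\succeq0,\qquad XY=0.$$

If a solution exists for each $Q$, then $M_A$ has the Q-property [6]. A real matrix $A$, symmetric or not, is called positive definite if $x^TAx>0$ for all real $x\neq0$, and positive semidefinite if $x^TAx\ge0$ for all real $x$.

Unique solvability for all $Q$ is equivalent to positive definiteness of $\pm A$; see [7]. Sampangi Raman [12] showed that for symmetric $A$ solvability alone is enough. Balaji and Parthasarathy extended this as follows.

**THEOREM 1.1** ([2, Theorem 2.18]). *If $A$ is normal, then $M_A$ has the Q-property exactly when $A$ or $-A$ is positive definite.*

The case of general $A$ is the subject of [1], which is cited from memory and is not used below. Recent work of Sivakumar [13] treats the $Q_0$-property for $A$ of rank one.

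The proof in [2] needs very few right-hand sides. After a congruence depending on $A$, one explicit matrix $\widetilde Q$, up to permutation, gives an unsolvable problem. One may therefore hope that unsolvable right-hand sides are common, or that a short list of them, chosen before $A$ is known, decides the Q-property. Short lists of this kind exist for P-matrices in the standard linear complementarity problem [10].

We show that both hopes fail for orthogonal matrices. Let $A$ be the $n\times n$ permutation matrix of a 3-cycle, with $n$ large. It is indefinite. Yet for **every** $Q$, a random rotation of $Q$ gives a solvable problem with probability at least $1-e^{-cn}$. More generally, we prove the following.

- The same conclusion holds for $A=B^2\oplus I$, whenever $B$ is positive definite with fixed bounds and has order at most $cn$ (Theorem 2.16).
- For a fixed block $A_0$, the square root condition is necessary up to a boundary case. For normal $A_0$ there is a complete zero-one law, in which the slit plane replaces the half-plane of Theorem 1.1 (Theorem 2.17).
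- For matrices that are indefinite with a fixed margin, the shortest list has length $e^{\Theta(n)}$ in the normal case and $O(n^5)$ in the symmetric case (Theorem 2.18).

We know of no earlier bounds of this kind for $M_A$. The link between definite invariant subspaces and inertia is classical [4, 11]. The approximation of a randomly compressed resolvent by a scalar is familiar from low rank perturbations of random matrices [3]. The main work here is to make such an approximation preserve solvability uniformly in $Q$, with no assumption on its spectrum.

For symmetric matrices we use the Vapnik–Chervonenkis dimension bound of [5] together with the $\varepsilon$-net theorem of [8], in the following form.

**THEOREM 1.2.** *Let $P(a,x)$ be a real polynomial of degree $D$, with $a\in R^N$, and put $d=2N\log_2(8eD)$. Let $\mu$ be a probability measure in the variable $x$, and let $0<\varepsilon<1/2$. Any set of full measure contains $O(d\varepsilon^{-1}\log(d/\varepsilon))$ points which meet every set $\{x:P(a,x)<0\}$ of measure at least $\varepsilon$.*

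We write $|x|$ for the Euclidean norm, $\|A\|$ for the operator norm, and $|Q|=(Q^2)^{1/2}$. A subspace is *$Q$-negative* if $x^TQx<0$ for its nonzero vectors. It is *maximal* if its dimension equals the number of negative eigenvalues of $Q$. The letters $c$ and $K$ denote positive constants that may change from line to line.

## 2. Main Results.

We first fix some terminology.

**DEFINITION 2.1.** For a Haar distributed orthogonal matrix $O$, let

$$p(A,Q):=\Pr\{\mathrm{SDLCP}(M_A,OQO^T)\text{ has no solution}\},\qquad p(A):=\sup_{Q\in S^n}p(A,Q).$$

**DEFINITION 2.2.** Let $0<\gamma<1$. A matrix $A$ is *$\gamma$-indefinite* if $\|A\|\le1$ and $(A+A^T)/2$ has an eigenvalue $\ge\gamma$ and an eigenvalue $\le-\gamma$. A set $\mathcal T\subseteq S^n$ is a *test set* for a class of matrices if, for each $A$ in the class, $\mathrm{SDLCP}(M_A,Q)$ is unsolvable for some $Q\in\mathcal T$.

**DEFINITION 2.3.** Let $\kappa\ge1$. A real matrix $B$ is *$\kappa$-definite* if $\|B\|\le\kappa$ and $x^TBx\ge|x|^2/\kappa$ for all real $x$.

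Given $Q\in S^n$, let $P_J$ be its spectral projection for $J\subseteq R$, and let $\nu(J)=n^{-1}\operatorname{rank}P_J$. A matrix $U\in R^{n\times r}$ with orthonormal columns is *$\delta$-balanced for $Q$* if

$$\|U^TP_JU-\nu(J)I_r\|\le\delta\quad\text{for every interval }J.$$

**EXAMPLE 2.4.** Let $R_\theta$ be the plane rotation through $\theta\in(\pi/2,\pi)$, and let $n\ge3$. Then $R_\theta\oplus I_{n-2}$ is orthogonal and $|\cos\theta|$-indefinite. Also $R_\theta=R_{\theta/2}^2$, where $R_{\theta/2}$ is $\sec(\theta/2)$-definite. The matrix of a 3-cycle is orthogonally similar to the case $\theta=2\pi/3$.

The next facts are immediate; compare [2, Proposition 2.7].

**PROPOSITION 2.5.** *For nonsingular $P$, the map $X\mapsto P^{-1}XP^{-T}$ is a bijection between the solutions of $\mathrm{SDLCP}(M_A,Q)$ and those of $\mathrm{SDLCP}(M_{P^TAP},P^TQP)$. If $A$ is singular, then $\mathrm{SDLCP}(M_A,-I)$ has no solution.*

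Our first lemma describes solutions by their ranges.

**LEMMA 2.6.**

1. *If $Q$ is nonsingular and $X$ solves $\mathrm{SDLCP}(M_A,Q)$, then the range of $X$ is a maximal $Q$-negative subspace invariant under $Q^{-1}A$. This range determines $X$.*
2. *If $A$ is nonsingular and $A^{-1}Q$ has an invariant maximal $Q$-negative subspace, then $\mathrm{SDLCP}(M_A,Q)$ is solvable.*

*Proof.* (1) The case $X=0$ is clear. Otherwise write $X=VWV^T$, with $V$ of full column rank and $W\succ0$. Put $E=V^TAV$. From $YV=0$ we get $QV=-AVWE^T$. The left side has full column rank, so $E$ is nonsingular and the range of $V$ is invariant. Next, $V^TQV=-EWE^T\prec0$, and this equation determines $W$. Since $Q=Y-AXA^T$ has at most $\operatorname{rank}X$ negative eigenvalues, the subspace is maximal.

(2) If $Q\succeq0$, take $X=0$. Otherwise let the columns of $V$ be a basis of the subspace, so that $QV=AV\Lambda$ and $N:=-V^TQV\succ0$. Put $X=V\Lambda N^{-1}\Lambda^TV^T\succeq0$. Then $Y=Q+QVN^{-1}V^TQ$, so $YV=0$ and $XY=0$. On the complementary subspace $\{x:V^TQx=0\}$, the form of $Y$ equals that of $Q$, which is nonnegative there by maximality. Hence $Y\succeq0$. □

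**LEMMA 2.7.** *Let $A$ be nonsingular, and let $\Sigma$ be a real polynomial in $A^{-1}Q$ without constant term. Suppose that $x^TQ\Sigma x>0$ whenever $Qx\ne0$. Then $\mathrm{SDLCP}(M_A,Q)$ has a solution, which is unique if $Q$ is nonsingular.*

*Proof.* This is the inertia argument of [11]. Since $\Sigma$ vanishes on $\ker Q$, it acts on $R^n/\ker Q$, where $Q$ is nondegenerate. On this quotient $\Sigma$ has no eigenvalue on the imaginary axis, because a corresponding eigenvector would satisfy $\operatorname{Re}x^*Q\Sigma x=0$. Along each nonzero trajectory $x(t)=e^{t\Sigma}x$ in the quotient, $x(t)^TQx(t)$ increases strictly. Thus the stable subspace (eigenvalues with negative real part) is $Q$-negative, and the unstable subspace is $Q$-positive.

These subspaces are complementary in the quotient. So the stable subspace $\mathcal V$ of $\Sigma$ in $R^n$ is maximal $Q$-negative. It is invariant under $A^{-1}Q$, and Lemma 2.6 gives a solution.

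If $Q$ is nonsingular, the range of any solution is $\Sigma$-invariant, and so splits into a stable and an unstable part. Being maximal $Q$-negative, it equals $\mathcal V$. Lemma 2.6 now gives uniqueness. □

We shall take $\Sigma$ to be a sign function. Let $A$ be nonsingular. Let $\Omega_+,\Omega_-\subset\mathbb C$ be disjoint open sets, each closed under conjugation, which together contain the roots of $\det(A-zQ)$. For a rational matrix function $F$, put

$$[F]:=\sum_{z\in\Omega_-}\operatorname{Res}_zF-\sum_{z\in\Omega_+}\operatorname{Res}_zF,\qquad \Sigma:=[(A-zQ)^{-1}Q].\tag{2.1}$$

On the generalized eigenspace of $A^{-1}Q$ for an eigenvalue $w\neq0$, the matrix $\Sigma$ equals $\pm I$ according as $1/w\in\Omega_\pm$. On the generalized null space it vanishes. Hence $\Sigma$ is a real polynomial in $A^{-1}Q$ without constant term.

**LEMMA 2.8.** *Suppose that $x^TAx\ge a|x|^2$ for all real $x$, where $a>0$. Let $\Omega_+$ and $\Omega_-$ be the open right and left half-planes. Then $\Sigma$ is defined, and*

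$$x^TQ\Sigma x\ge a(2+\|A\|)^{-2}\,x^T|Q|x.$$

*Proof.* For real $t$ we have $\operatorname{Re}w^*(A-itQ)w\ge a|w|^2$. So $(A-zQ)^{-1}$ exists and is bounded on the imaginary axis. Being rational, it is bounded near infinity. The identity $z(A-zQ)^{-1}Q=(A-zQ)^{-1}A-I$ and its analogue with $Q$ on the left give

$$F(z):=Q(A-zQ)^{-1}Q=-Q/z+O(z^{-2}).$$

Integrate around large left and right half-discs and subtract. The two arcs cancel in the limit, leaving

$$x^TQ\Sigma x=\frac1\pi\int_{-\infty}^{\infty}\operatorname{Re}\,x^TF(it)x\,dt .$$

Put $w=(A-itQ)^{-1}Qx$. The integrand equals $\operatorname{Re}w^*Aw\ge a|w|^2$. From $(I-itQ)w=Qx+(I-A)w$ we obtain $|(I-itQ)^{-1}Qx|\le(2+\|A\|)|w|$. Finally, $\pi^{-1}\int|(I-itQ)^{-1}Qx|^2dt=x^T|Q|x$. □

For indefinite $A$ we replace the imaginary axis by a curve adapted to $Q$. Fix $0<\eta\le1$. For nonreal $z=\rho e^{\pm i\psi}$, with $0<\psi<\pi$, define

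$$m(z)=\int\frac{d\nu(\lambda)}{1-z\lambda},\qquad \beta(z)=\int\frac{\rho\lambda\,d\nu(\lambda)}{|1-z\lambda|^2},\qquad f(z)=\beta(z)+\eta\cot\psi .$$

Let $\Omega_+$ consist of the positive reals and the points with $f>0$. Let $\Omega_-$ consist of the negative reals and the points with $f<0$. Put $\Gamma=\{0\}\cup\{f=0\}$.

**LEMMA 2.9.** *There is a constant $K$, depending only on $\eta$, for which the following hold.*

1. *$\Gamma\setminus\{0\}$ consists of two smooth curves $\rho e^{\pm i\psi(\rho)}$, $\rho>0$, and $\Omega_+=\{z\ne0:|\arg z|<\psi(|z|)\}$. On these curves, for all real $\lambda$,*

$$\sin\psi\ge1/K,\qquad |dz|\le K\,d\rho,\qquad |1-z\lambda|\ge(1+\rho|\lambda|)/K.$$

2. *If $z$ is nonreal and $\beta(z)f(z)\le0$, then $m(z)$ lies within distance $\eta$ of $[0,1]$. In particular this holds on $\Gamma$.*

*Proof.* (1) With $s=\rho\lambda$, the integrand of $\beta$ is $s/(1-2s\cos\psi+s^2)$. It is nonincreasing in $\psi$, and has modulus at most $1/2$ at $\psi=\pi/2$. So $\partial_\psi f\le-\eta$, and $f$ has exactly one zero $\psi(\rho)$, which satisfies $|\cot\psi(\rho)|\le1/(2\eta)$. This gives the first and third inequalities. On the curve,

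$$|\rho\,\partial_\rho f|=\left|\int\frac{s(1-s^2)}{|1-z\lambda|^4}\,d\nu\right|\le K.$$

Implicit differentiation gives $|\rho\psi'(\rho)|\le K$, and hence the second inequality.

(2) We may assume $\operatorname{Im}z>0$. The hypothesis says that $\beta=-t\eta\cot\psi$ for some $t\in[0,1]$. Thus $\beta\cos\psi\le0$ and $|\beta|\sin\psi\le\eta$. Now

$$m=\int\frac{d\nu}{|1-z\lambda|^2}-\beta e^{-i\psi},\qquad 1-m=\int\frac{|z\lambda|^2d\nu}{|1-z\lambda|^2}-\beta e^{i\psi}.$$

Therefore $0\le\operatorname{Re}m\le1$ and $|\operatorname{Im}m|\le\eta$. □

The next lemma is the key step. It involves no randomness.

**LEMMA 2.10.** *For each $\kappa\ge1$ there is $\delta>0$, independent of $n$, $r$ and $Q$, with the following property. Let $B$ be $\kappa$-definite of order $r$, let $U$ be $\delta$-balanced for $Q\in S^n$, and put $A=I+U(B^2-I)U^T$. Then $\mathrm{SDLCP}(M_A,Q)$ has a solution, which is unique if $Q$ is nonsingular.*

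*Proof.* Put $C=B^2-I$ and $\eta=1/(8\kappa^6)$. Use the sets $\Omega_\pm$ of Lemma 2.9, and orient $\Gamma$ with $\Omega_-$ on its left. All constants in this proof depend only on $\kappa$. The matrix $A$ is nonsingular, being orthogonally similar to $B^2\oplus I$. We shall verify the hypothesis of Lemma 2.7.

*Step 1: an integral formula.* We have $\|B^{-1}\|\le\kappa$ and $x^TB^{-1}x\ge\kappa^{-3}|x|^2$. For $s\in[0,1]$, the factorization

$$I+sC=B\big((1-s)B^{-1}+sB\big)$$

therefore gives $\|(I+sC)^{-1}\|\le\kappa^4$. Since $\|C\|\le2\kappa^2$, every complex matrix $M$ satisfies

$$\|M-sI\|\le2\eta\ \text{ for some }s\in[0,1]\quad\Longrightarrow\quad\|(I+CM)^{-1}\|\le2\kappa^4.\tag{2.2}$$

Let $R(z)=(I-zQ)^{-1}$ and $M(z)=U^TR(z)U$. Integration by parts and the balance condition give, on $\Gamma\setminus\{0\}$,

$$\|M(z)-m(z)I\|\le\delta\int_{-\infty}^\infty\frac{\rho\,d\lambda}{|1-z\lambda|^2}=\frac{\pi\delta}{\sin\psi}\le K\delta .$$

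Take $\delta\le1$ so small that this is at most $\eta$. By Lemma 2.9 and (2.2), the matrices

$$\Phi=(I+CM)^{-1}C,\qquad \Phi'=(I+mC)^{-1}C$$

exist on $\Gamma$, and

$$\|\Phi\|\le K,\qquad\|\Phi'\|\le K,\qquad\|\Phi-\Phi'\|\le K\delta.\tag{2.3}$$

Direct multiplication shows that $(A-zQ)^{-1}=R-RU\Phi U^TR$. In particular, $\det(A-zQ)$ has no root on $\Gamma$, and (2.1) defines $\Sigma$.

The rational function $\Phi$ is bounded on $\Gamma$, hence near infinity, and $QR=O(1/z)$. So $E:=QRU\Phi U^TRQ=O(z^{-2})$, and $[E]=(\pi i)^{-1}\int_\Gamma E\,dz$. Also $[QRQ]=|Q|$. For $x\in R^n$, put

$$\xi=\operatorname{sgn}(Q)|Q|^{1/2}x,\qquad k_z(\lambda)=\frac{|\lambda|^{1/2}}{1-z\lambda},\qquad g(z)=U^Tk_z(Q)\xi .$$

Since $QRx=k_z(Q)\xi$, we obtain

$$x^TQ\Sigma x=|\xi|^2-\frac1{\pi i}\int_\Gamma g^T\Phi g\,dz.\tag{2.4}$$

*Step 2: an exactly balanced model.* Let $u$ be $n^{-1/2}$ times the sum of the vectors in an orthonormal eigenbasis of $Q$. Then $u^TP_Ju=\nu(J)$. On $R^n\otimes R^r$, define

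$$Q'=Q\otimes I,\qquad U'=u\otimes I,\qquad A'=I+uu^T\otimes C,\qquad B'=I\otimes B .$$

The measure $\nu$ is unchanged and $U'^T(I-zQ')^{-1}U'=m(z)I$. So Step 1 applies with the same curve, and with $\Phi'$ in place of $\Phi$. Let $\Sigma'$ be the resulting sign function.

The matrix $B'$ commutes with $Q'$ and $A'$. Moreover,

$$\widehat A:=B'^{-1}A'=(I-uu^T)\otimes B^{-1}+uu^T\otimes B$$

satisfies $x^T\widehat Ax\ge\kappa^{-3}|x|^2$ and $\|\widehat A\|\le\kappa$. Let $\widehat\Sigma$ be the sign function of Lemma 2.8 for $(\widehat A,Q')$. We claim that $\Sigma'=\widehat\Sigma$.

Put $H=A'^{-1}Q'$, so that $\widehat A^{-1}Q'=B'H$. Consider a joint generalized eigenspace of the commuting matrices $H$ and $B'$, with eigenvalues $w$ and $b$. Here $\operatorname{Re}b>0$. If $w=0$, both sign functions vanish on this space. Otherwise put $z=1/w$. We must show that $z\in\Omega_\pm$ according to the sign of $\operatorname{Re}(z/b)$.

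The space contains a common eigenvector, which lies in $\mathbb C^n\otimes\ker(B-bI)$. Hence there is a unit vector $y\in\mathbb C^n$ with

$$\big(I+(b^2-1)uu^T\big)y=zQy .\tag{2.5}$$

With $s=|u^Ty|^2\in[0,1]$, this gives

$$(z/b)\,y^*Qy=(1-s)b^{-1}+sb .$$

The right side has positive real part. So $y^*Qy$ is nonzero and has the sign of $\operatorname{Re}(z/b)$.

If $z$ is real, then $z\,y^*Qy$ is real and is a product of two numbers with positive real part. It is therefore positive, and $z$ has the required sign.

If $z$ is not real, (2.5) shows that $y$ is a nonzero multiple of $R(z)u$ and that $1+(b^2-1)m(z)=0$. The first fact shows that $\beta(z)$ has the sign of $y^*Qy$. The second shows that $I+m(z)C$ is singular. By (2.2) and Lemma 2.9(2), we get $\beta(z)f(z)>0$. Thus $f(z)$ has the required sign, and the claim follows.

Put $c_0=\kappa^{-3}(2+\kappa)^{-2}$. Lemma 2.8 and (2.4) now show that, for every real $\xi'$ in the range of $Q'$,

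$$\frac1{\pi i}\int_\Gamma g'^T\Phi'g'\,dz\le(1-c_0)|\xi'|^2,\qquad\text{where } g'(z):=U'^Tk_z(Q')\xi'.\tag{2.6}$$

*Step 3: comparison.* Given $\xi$, we construct $\xi'$ for which $g'$ is close to $g$. Put $h=\delta^{1/3}$. Partition $R\setminus\{0\}$ into the intervals $J=\pm[e^{jh},e^{(j+1)h})$, $j\in\mathbb Z$, and put $\lambda_J=\pm e^{jh}$ and $\nu_J=\nu(J)$. All sums below run over the intervals with $\nu_J>0$.

The vectors $v_J=U^TP_J\xi$ satisfy $|v_J|\le(\nu_J+\delta)^{1/2}|P_J\xi|$. Define

$$\xi'=\sum_J\frac{(P_Ju)\otimes v_J}{\sqrt{\nu_J(\nu_J+\delta)}} .$$

Then $\xi'$ lies in the range of $Q'$, and $|\xi'|\le|\xi|$. Further,

$$v'_J:=U'^T(P_J\otimes I)\xi'=\sqrt{\frac{\nu_J}{\nu_J+\delta}}\;v_J,$$

so that

$$|v_J-v_J'|\le\big(\sqrt{\nu_J+\delta}-\sqrt{\nu_J}\big)|P_J\xi|\le\sqrt\delta\,|P_J\xi| .\tag{2.7}$$

Write $\|\cdot\|_\Gamma$ for the norm of $L^2(\Gamma,|dz|)$. By Lemma 2.9,

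$$\int_\Gamma|k_z(\lambda)|^2|dz|\le K\int_0^\infty\frac{|\lambda|\,d\rho}{(1+\rho|\lambda|)^2}\le K.$$

Diagonalizing $Q$, we get $\|k_z(Q)\xi\|_\Gamma\le K|\xi|$, and likewise for $Q'$ and $\xi'$. In particular $\|g\|_\Gamma,\|g'\|_\Gamma\le K|\xi|$.

The logarithmic derivative $\lambda k_z'(\lambda)/k_z(\lambda)=\frac12+z\lambda/(1-z\lambda)$ is bounded by $K$ on $\Gamma$. So $|k_z(\lambda)-k_z(\lambda_J)|\le Kh|k_z(\lambda)|$ for $\lambda\in J$. Consequently

$$\|g-g'\|_\Gamma\le Kh|\xi|+\|D\|_\Gamma,\qquad D(z):=\sum_Jk_z(\lambda_J)(v_J-v_J').$$

Let $\omega(s)=s^{1/2}/(1+s)$. Then

$$|k_z(\lambda)|\le K\rho^{-1/2}\omega(\rho|\lambda|),\qquad\sum_J\omega(\rho|\lambda_J|)\le K/h,\qquad\int_0^\infty\omega(s)\frac{ds}s=\pi .$$

The Cauchy–Schwarz inequality and (2.7) yield

$$\|D\|_\Gamma^2\le\frac Kh\sum_J|v_J-v_J'|^2\int_0^\infty\omega(\rho|\lambda_J|)\frac{d\rho}\rho\le\frac{K\delta}h|\xi|^2 .$$

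Hence $\|g-g'\|_\Gamma\le K\delta^{1/3}|\xi|$. By (2.3), the integrals in (2.4) and (2.6) differ by at most $K\delta^{1/3}|\xi|^2$. Therefore

$$x^TQ\Sigma x\ge(c_0-K\delta^{1/3})\,x^T|Q|x .$$

Choose $\delta$ with $K\delta^{1/3}<c_0$, and apply Lemma 2.7. □

**LEMMA 2.11.** *Let $U$ consist of $r$ columns of a Haar orthogonal matrix. For every $Q\in S^n$, the probability that $U$ is not $\delta$-balanced for $Q$ is at most $2n^29^re^{-c\delta^2n}$, where $c$ is an absolute constant.*

*Proof.* For a fixed unit vector $v$, the vector $Uv$ is uniform on the sphere. By concentration on the sphere [14, Chapter 5], $|P_JUv|^2$ differs from its mean $\nu(J)$ by more than $\delta/2$ with probability at most $2e^{-c\delta^2n}$. The unit sphere of $R^r$ has a $1/4$-net with at most $9^r$ points. The norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on this net [14, Chapter 4]. Intervals give at most $n^2$ distinct nonzero projections $P_J$, and a union bound finishes the proof. □

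We now turn to right-hand sides for which there is no solution.

**LEMMA 2.12.** *Fix $A_0\in R^{r\times r}$. Put $A_n=A_0\oplus I_{n-r}$ and $Q_n=I_{\lceil n/2\rceil}\oplus(-I_{\lfloor n/2\rfloor})$.*

1. *If $A_0$ is not the square of a positive semidefinite matrix, then $p(A_n,Q_n)\ge1-e^{-cn}$ for some $c>0$ and all large $n$.*
2. *If $A_0$ is normal and has a negative eigenvalue, then $p(A_n,Q_n)\to1$.*

*Proof.* By Proposition 2.5, we may fix $Q_n$ and use $A=I+U(A_0-I)U^T$, with $U$ as in Lemma 2.11. Put $Z=U^TQ_nU$, and suppose that $\|Z\|<1$. Let $L=(I-Z^2)^{1/2}$.

The columns of $U$ and of $(Q_nU-UZ)L^{-1}$ form an orthonormal basis of a subspace $\mathcal H$ invariant under $Q_n$ and $A$. In this basis, $Q_n$ and $Q_n^{-1}A$ restrict to

$$Q_Z=\begin{pmatrix}Z&L\\L&-Z\end{pmatrix},\qquad T_Z=\begin{pmatrix}ZA_0&L\\LA_0&-Z\end{pmatrix}.$$

The involution $Q_Z$ has trace zero, and so has $r$ negative eigenvalues. On $\mathcal H^\perp$ we have $A=I$. Split $\mathcal H^\perp$ into the eigenspaces $\mathcal N_\pm$ of $Q_n$.

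If there is a solution, Lemma 2.6 gives an invariant $Q_n$-negative subspace of dimension $r+\dim\mathcal N_-$. Intersect it with $\mathcal H\oplus\mathcal N_+$, and project onto $\mathcal H$. The projection commutes with $Q_n^{-1}A$. On $\mathcal H\oplus\mathcal N_+$ it does not increase the form of $Q_n$, so it is injective on the intersection. Thus solvability implies that

$$T_Z\text{ has an invariant }Q_Z\text{-negative subspace of dimension }r.\tag{2.8}$$

(1) Suppose that (2.8) holds along a sequence $Z\to0$. A limit $\mathcal V$ of the subspaces has dimension $r$, is invariant under $T_0:(x,y)\mapsto(y,A_0x)$, and satisfies $x^Ty\le0$. If $(0,y)\in\mathcal V$, then $(y,0)$ and $(y,y)$ lie in $\mathcal V$, so $y=0$. Hence $\mathcal V=\{(x,-Bx)\}$ with $B$ positive semidefinite. Invariance gives $A_0=B^2$, a contradiction.

So (2.8) fails for all sufficiently small $Z$. If $U$ is $\delta$-balanced, then $\|Z\|\le2\delta+1/n$. Now apply Lemma 2.11.

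(2) We may take $A_0=(-bI_k)\oplus A_1$, where $b>0$ and $-b$ is not an eigenvalue of $A_1$. Then $\zeta=i\sqrt b$ is a semisimple eigenvalue of $T_0$. Its right and left eigenvectors are $(v,\zeta v)$ and $(\zeta v^T,v^T)$, with $v\in\mathbb C^k\oplus0$.

We have $T_Z=T_0+\operatorname{diag}(ZA_0,-Z)+O(\|Z\|^2)$. By first order perturbation theory [9, Chapter II, §2], the restriction of $T_Z$ to its spectral subspace near $\zeta$ is represented by

$$\zeta I_k-\tfrac12(b+1)Z_{11}+O(\|Z\|^2),$$

in a basis converging to the above right eigenvectors as $Z\to0$. Here $Z_{11}$ is the leading $k\times k$ block.

Suppose that $\sqrt nZ_n\to G$, where $G_{11}$ has simple spectrum. Let $v$ be a real unit eigenvector of $G_{11}$, extended by zeros. For large $n$, the matrix $T_{Z_n}$ then has a simple nonreal eigenvalue whose spectral projection tends to

$$\frac1{2\zeta}\binom{v}{\zeta v}(\zeta v^T,\ v^T).$$

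Adding the conjugate projection gives a real projection $\Pi_n\to vv^T\oplus vv^T$. The form $Q_0$ has signature $(1,1)$ on the range of this limit and $(r-1,r-1)$ on its kernel. For large $n$, the same holds for $Q_{Z_n}$ and $\Pi_n$. A real invariant subspace either contains the range of $\Pi_n$ or lies in its kernel. In both cases (2.8) is impossible.

Finally, write $U=F(F^TF)^{-1/2}$, with $F$ a standard Gaussian $n\times r$ matrix. The central limit theorem shows that $\sqrt nZ$ converges in distribution to a nondegenerate Gaussian symmetric matrix $G$. Almost surely $G_{11}$ has simple spectrum. Skorokhod's representation theorem completes the proof. □

The next right-hand side has one negative eigenvalue, so it forces solutions to have rank one. This device comes from [2, Lemma 2.10].

**LEMMA 2.13.** *Let $\|A\|\le1$, and let $v,w$ be orthonormal vectors with*

$$v^TAv\ge\gamma/2,\qquad w^TAw\le-\gamma/2,\qquad v^TAw\le w^TAv.$$

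*Put $t=16/\gamma^2$ and $Q_{v,w}=vw^T+wv^T+t(I-vv^T-ww^T)$. Then $\mathrm{SDLCP}(M_A,Q_{v,w})$ has no solution.*

*Proof.* Write $Q=Q_{v,w}$. By Lemma 2.6, a solution gives a real $x$ with $x^TQx<0$ and $Ax$ a multiple of $Qx$. Write $x=x_1v+x_2w+x'$ with $x'\perp v,w$, and put $y=x_1v-x_2w$. Then $x_1x_2<0$ and $t|x'|^2<|y|^2$. Since $y^TQx=0$, we have $y^TAx=0$. But

$$y^TAx\ge\frac\gamma2|y|^2+x_1x_2(v^TAw-w^TAv)-|y||x'|\ge\frac\gamma4|y|^2>0 .\qquad\square$$

Two further lemmas deal with symmetric $A$. For $G\in R^{n\times n}$ and $1\le i<n$, let $\Delta_i$ and $\Delta_i'$ be the principal minors of $G^TAG$ on the index sets $\{1,\dots,i\}$ and $\{1,\dots,i-1,i+1\}$.

**LEMMA 2.14.** *Let $A$ be symmetric and $\gamma$-indefinite. If $G$ is standard Gaussian and $i$ is independently uniform on $\{1,\dots,n-1\}$, then*

$$\Pr\{\Delta_i\Delta_i'<0\}\ge c\gamma^{1/2}n^{-5/2},$$

*where $c$ is an absolute constant.*

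*Proof.* Let $p_j$ be the probability that the leading block of order $j$ of $G^TAG$ is not positive definite, with $p_0=0$. Replacing $A$ by $-A$ if necessary, assume $p_1\le1/2$. Let $j$ be the largest index with $p_j\le1/2$. Since $A$ is indefinite, $j<\operatorname{rank}A$. In particular $\Delta_i\ne0$ almost surely for $i\le j$.

We claim that $p_j\ge c\sqrt{\gamma/n}$, and may assume $p_j<1/4$. Let $g_1,\dots,g_n$ be the columns of $G$. Let $\mathcal E$ be the event that the leading block of order $j-1$ is positive definite. On $\mathcal E$, define the quadratic form

$$s(g)=\min\{(g+y)^TA(g+y):y\in\operatorname{span}(g_1,\dots,g_{j-1})\}.$$

It satisfies $s(g)\le g^TAg\le|g|^2$, and so has an eigenvalue $-\gamma'\le-\gamma$.

With probability at least $1/8$, the event $\mathcal E$ occurs, the block of order $j+1$ is not positive definite, and $|g_j|^2+|g_{j+1}|^2\le16n$. In that case there is $\theta_0$ such that

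$$s(g_j\cos\theta+g_{j+1}\sin\theta)\le16n\sin^2(\theta-\theta_0)\quad\text{for all }\theta.$$

Average over $\theta$ and use rotation invariance of the pair $(g_j,g_{j+1})$. This gives

$$\Pr\{\mathcal E,\ s(g_j)\le\gamma\}\ge c\sqrt{\gamma/n}.$$

Conditionally on $g_1,\dots,g_{j-1}$, we can write $s(g_j)=\gamma'(\tau-h^2)$, where $h$ is standard normal and independent of $\tau$. The ratio $\Pr\{h^2\ge a\}/\Pr\{h^2\ge a-1\}$ is bounded below by a positive constant for all real $a$. Hence

$$p_j\ge\Pr\{\mathcal E,\ s(g_j)\le0\}\ge c\Pr\{\mathcal E,\ s(g_j)\le\gamma\},$$

which proves the claim.

For $i\le j$ we have $\Pr\{\Delta_i>0\}\ge1/2$ and $\Pr\{\Delta_i<0\}\ge p_i-p_{i-1}$. So two independent copies of $\Delta_i$ have opposite signs with probability at least $p_i-p_{i-1}$. Pass from one copy to the other by replacing the $i$ columns one at a time. Each consecutive pair of minors is distributed as $(\Delta_i,\Delta_i')$. Therefore, for fixed $i\le j$,

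$$\Pr\{\Delta_i\Delta_i'<0\}\ge(p_i-p_{i-1})/n.$$

Averaging over $i$ gives at least $p_j/n^2$. □

**LEMMA 2.15.** *For fixed $\gamma$, the symmetric $\gamma$-indefinite matrices of order $n$ have a test set of size $O(n^5)$.*

*Proof.* Suppose that $A$ is symmetric and nonsingular, and that $X$ solves $\mathrm{SDLCP}(M_A,Q)$. Then $A^{-1}Q=A^{-1}Y-XA$. The two terms have product zero in both orders. Each has real spectrum, being a product of a symmetric matrix and a symmetric positive semidefinite matrix. So all roots of $\det(Q-zA)$ are real.

Encode $i$ by a coordinate vector $\sigma$. Apply Theorem 1.2 to $\sum_i\sigma_i\Delta_i\Delta_i'$, a polynomial of degree at most $6n+1$, with the entries of $A$ as parameters. By Lemma 2.14, there is a list of $O(n^{9/2}\log^2n)$ pairs $(G,i)$, with $G$ nonsingular, such that every $A$ in the class has $\Delta_i\Delta_i'<0$ for some listed pair.

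For each listed pair, define $Q(G,i,t)$ by

$$G^TQ(G,i,t)G=0_{i-1}\oplus\begin{pmatrix}0&1\\1&0\end{pmatrix}\oplus tI_{n-i-1}.$$

The coefficients of $t^{-(n-i-1)}\det\big(G^T(Q(G,i,t)-zA)G\big)$, as a polynomial in $z$, are polynomials in $A$ and $1/t$. At $1/t=0$ this polynomial equals

$$(-z)^{i-1}\big(\Delta_{i+1}z^2+2\mu z-\Delta_{i-1}\big).$$

Here $\Delta_0=1$, $\Delta_n=\det(G^TAG)$, and $\mu$ is the minor of $G^TAG$ with rows $1,\dots,i$ and columns $1,\dots,i-1,i+1$. The Desnanot–Jacobi identity gives

$$\mu^2+\Delta_{i+1}\Delta_{i-1}=\Delta_i\Delta_i'.$$

So if $\Delta_i\Delta_i'<0$, there is a nonreal root. Such a root persists for all matrices in a neighborhood of $A$ and all large $t$.

The class is compact, so one value of $t$ serves for all of it. The corresponding matrices $Q(G,i,t)$ form a test set for its nonsingular members. Adding $-I$ covers the singular ones. □

We can now state the main results.

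**THEOREM 2.16.** *For every $\kappa\ge1$ there is $c>0$ with the following property. If $B$ is $\kappa$-definite of order $r$, where $1\le r\le cn$, and $A=B^2\oplus I_{n-r}$, then*

$$p(A)\le e^{-cn}.$$

*Moreover, for each nonsingular $Q$, the problem $\mathrm{SDLCP}(M_A,OQO^T)$ has exactly one solution with probability at least $1-e^{-cn}$.*

*Proof.* By Proposition 2.5, the problem is equivalent to $\mathrm{SDLCP}(M_{O^TAO},Q)$. Here $O^TAO=I+U(B^2-I)U^T$, where $U$ consists of the first $r$ columns of $O^T$. Take $\delta$ from Lemma 2.10. Since $n\ge1/c$ and $r\le cn$, the bound of Lemma 2.11 is at most $e^{-cn}$ once $c$ is small enough in terms of $\delta$. □

**THEOREM 2.17.** *Fix $A_0\in R^{r\times r}$, and let $A_n=A_0\oplus I_{n-r}$. There is $c>0$ such that (i) and (ii) hold for all large $n$.*

(i) *If $A_0$ is the square of a positive definite matrix, then $p(A_n)\le e^{-cn}$.*

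(ii) *If $A_0$ is not the square of a positive semidefinite matrix, then $p(A_n)\ge1-e^{-cn}$.*

*If $A_0$ is normal, then*

$$\lim_{n\to\infty}p(A_n)=\begin{cases}0&\text{if }A_0\text{ has no eigenvalue in }(-\infty,0],\\1&\text{otherwise.}\end{cases}$$

*Proof.* Statements (i) and (ii) follow from Theorem 2.16 and Lemma 2.12(1). Let $A_0$ be normal. If it has no eigenvalue in $(-\infty,0]$, its principal square root is real and normal, with spectrum in the open right half-plane. This root is positive definite, and (i) applies. A zero eigenvalue gives $p(A_n)=1$ by Proposition 2.5. A negative eigenvalue is covered by Lemma 2.12(2). □

For example, $p(A)$ tends exponentially to $0$ for the matrix of a 3-cycle, and exponentially to $1$ for the matrix of a transposition. The theorem leaves undecided the nonnormal $A_0$ that have a positive semidefinite square root but no positive definite one.

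**THEOREM 2.18.** *Fix $0<\gamma<1$. There is $c>0$ such that the following hold for all large $n$.*

(i) *Every test set for the $\gamma$-indefinite orthogonal matrices of order $n$, and hence for the normal ones, has at least $e^{cn}$ elements.*

(ii) *The class of all $\gamma$-indefinite matrices of order $n$ has a test set with at most $2(13/\gamma)^{2n}$ elements. Each such matrix satisfies $p(A)\ge\frac12(\gamma/13)^{2n}$.*

(iii) *The symmetric $\gamma$-indefinite matrices of order $n$ have a test set with $O(n^5)$ elements.*

*Proof.* (i) Take $A=R_\theta\oplus I_{n-2}$ with $\cos\theta=-\gamma$, as in Example 2.4. For every orthogonal $O$, a test set $\mathcal T$ contains some $Q$ for which $\mathrm{SDLCP}(M_{O^TAO},Q)$ is unsolvable. If $\mathcal T$ is finite, Theorem 2.16 gives

$$1\le\sum_{Q\in\mathcal T}p(A,Q)\le|\mathcal T|e^{-cn}.\tag{2.9}$$

(ii) Regard the orthonormal pairs $(v,w)$ as a subset of $R^{2n}$, and choose a maximal $\gamma/4$-separated subset. By comparison of volumes it has at most $(1+8\sqrt2/\gamma)^{2n}\le(13/\gamma)^{2n}$ elements.

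Given a $\gamma$-indefinite $A$, approximate a pair of extreme eigenvectors of $(A+A^T)/2$ by a chosen pair. This pair satisfies $v^TAv\ge\gamma/2$ and $w^TAw\le-\gamma/2$. Lemma 2.13 applies to $(v,w)$ or to $(v,-w)$. Thus the matrices $Q_{v,\pm w}$ form a test set. The first inequality of (2.9) then gives the bound on $p(A)$.

(iii) This is Lemma 2.15. □

By (ii), the exponential order in Theorem 2.16 cannot be improved for the matrices of Example 2.4. In particular, the matrix of a 3-cycle satisfies $e^{-Kn}\le p(A)\le e^{-cn}$ for large $n$.

## REFERENCES

[1] R. Balaji. Characterization of Q-property for multiplicative transformations in semidefinite linear complementarity problems. Circa 2010.

[2] R. Balaji and T. Parthasarathy. The Q-property of a multiplicative transformation in semidefinite linear complementarity problems. *Electronic Journal of Linear Algebra*, 16:419–428, 2007.

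[3] F. Benaych-Georges and R.R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Advances in Mathematics*, 227:494–521, 2011.

[4] I. Gohberg, P. Lancaster, and L. Rodman. *Indefinite Linear Algebra and Applications.* Birkhäuser, Basel, 2005.

[5] P.W. Goldberg and M.R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

[6] M.S. Gowda and Y. Song. On semidefinite linear complementarity problems. *Mathematical Programming*, 88:575–587, 2000.

[7] M.S. Gowda, Y. Song, and G. Ravindran. On some interconnections between strict monotonicity, globally uniquely solvable, and P properties in semidefinite linear complementarity problems. *Linear Algebra and its Applications*, 370:355–368, 2003.

[8] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete and Computational Geometry*, 2:127–151, 1987.

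[9] T. Kato. *Perturbation Theory for Linear Operators.* Second edition, Springer, Berlin, 1976.

[10] K.G. Murty. On a characterization of P-matrices. *SIAM Journal on Applied Mathematics*, 20:378–384, 1971.

[11] A. Ostrowski and H. Schneider. Some theorems on the inertia of general matrices. *Journal of Mathematical Analysis and Applications*, 4:72–84, 1962.

[12] D. Sampangi Raman. *Some contributions to semidefinite linear complementarity problems.* Ph.D. Thesis, Indian Statistical Institute, Kolkata, 2002.

[13] K.C. Sivakumar. A complementarity property of rank-one multiplicative maps. arXiv:2609.37197, 2026.

[14] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, Cambridge, 2018.
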